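# Audit Bounds Without Taylor Expansions: A Short Proof of the Loss-Fairness Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A claimant who alleges that an AI model is discriminatory may have to show that a fairer model could perform equally well. To make this affordable, Cen, Goyal, Javed, Karthik, Liang, and Ho gave a closed-form upper bound on the Pareto frontier between cross-entropy loss and demographic parity. Their proof combines a change of measure, a correlation inequality, a Taylor expansion, and a variance bound.

In this work, we obtain the bound by averaging two pointwise inequalities. One handles scores near the group average, and the other handles the rest. The argument covers every measurable score function and makes the error term explicit. It also repairs a gap in the original treatment of that term.

## 1 Introduction

In a disparate impact case, evidence of a **less discriminatory alternative (LDA)** can take the form of a Pareto frontier (PF) that lies well below the contested model. Tracing the PF of a large model class is expensive. Cen et al. [3] propose fitting a formula on small models and extrapolating it. Their main result, Theorem 4.3, supplies the formula: an upper bound in which the model class and dataset size affect only the intercept.

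A formula offered as evidence should have a derivation that is easy to check. Our goal is to provide one.

### 1.1 Contributions

Our starting point is that the rational term in the formula, derived in [3] from a variance bound, already pays for replacing an *individual* score by the group average whenever the two are close. For any other individual, the replacement costs at most a fixed shift in log-odds. Markov's inequality limits the share of such individuals.

Our contributions are the following:

1. We prove the bound with the four constants computed in [3] and an explicit error term proportional to an absolute third moment (Theorem 3.3(i)).
2. We prove the statement as printed in [3], which has a *signed* third moment and leaves the constants unspecified (Theorem 3.3(ii)). Neither part adds a hypothesis.
3. We show that the error term can often be dropped (Section 4). Two examples show that our two forms cannot be merged and that the error coefficient cannot be uniform in general (Section 5).

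## 2 Formal Problem Statement

### 2.1 Setup

We work in the setting of [3]. An individual has features $X$, an attribute $A\sim\mathrm{Ber}(\pi)$ independent of $X$, and a binary label $Y$. Fix a real-valued measurable function $g$, and let $\sigma(t)=1/(1+e^{-t})$. For a *tilt* $\zeta\ge0$, let $q^\zeta$ be the joint distribution in which

$$
Y\mid X,A\sim \mathrm{Ber}(f_\zeta(X,A)),\qquad f_\zeta(x,a):=\sigma(g(x)-\zeta a).
$$

The test distribution is $p=q^{\zeta_p}$ for a fixed $\zeta_p\ge0$. Write

$$
\ell(y,z):=-y\log z-(1-y)\log(1-z),
$$

which is affine in $y\in[0,1]$. The loss and fairness gap of a soft classifier $f$ are

$$
\mathcal L(p,f):=\mathbb E_p\,\ell(Y,f(X,A)),\qquad 
\Delta(f):=|\mathbb E f(X,1)-\mathbb E f(X,0)|.
$$

We abbreviate the true and tilted scores in group $A=1$, and their means, by

$$
P:=\sigma(g(X)-\zeta_p),\quad Q_\zeta:=\sigma(g(X)-\zeta),\quad 
\mu:=\mathbb EP,\quad m_\zeta:=\mathbb EQ_\zeta .
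$$

All four lie in $(0,1)$. We omit the subscript $\zeta$ when it is clear.

### 2.2 Our objective: Recovering the closed form

Theorem 4.3 of [3] states that, under the symmetry assumption recalled below, each classifier $\hat f$ on the PF satisfies

$$
\mathcal L(p,\hat f)\le B(\mathcal F,D)+\Phi(\Delta(\hat f))+\varepsilon, \tag{1}
$$

where

$$
\begin{aligned}
\Phi(\Delta):={}&-cc'\log(1-c''+\Delta)-c(1-c')\log(c''-\Delta)\\
&+(c''-\Delta)(1-c''+\Delta)\left(\frac{cc'}{2(1-c''+\Delta)^2}+\frac{c(1-c')}{2(c''-\Delta)^2}\right).
\end{aligned}
$$

Here the PF consists of the lowest-loss classifier at each value of the gap. The constants $c,c',c''\in[0,1]$ depend only on $p$. The intercept $B$ may also depend on the model class $\mathcal F$ and the dataset size $D$. The error is $\varepsilon=\mathcal O(M)$, where

$$
M:=\sup_{t\ge0}\ \mathbb E\big[(Q_t-m_t)^3\big].
$$

Note that $M\ge0$, since the expectation tends to $0$ as $t\to\infty$. In [3], the coefficient hidden by $\mathcal O(\cdot)$ comes from third derivatives of logarithms at points between $Q_\zeta$ and $m_\zeta$, so it varies with the tilt. Ours does too, and we state it explicitly.

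## 3 Main Result: A Pointwise Proof of the Scaling Law

In this section, we state the two pointwise inequalities and the theorem they imply. The proofs are in Appendices A and B and invoke no result of [3].

### 3.1 Intermediate result

The first result compares the loss of an individual score $z$ with that of a reference score $m$.

**Lemma 3.1.** *Let $y,z,m\in(0,1)$, and define*

$$
r:=\frac{m(1-m)}2,\qquad T(y):=r\left(\frac{y}{m^2}+\frac{1-y}{(1-m)^2}\right).
$$

*Then*

$$
\ell(y,z)\le \ell(y,m)+T(y)\qquad\text{if } |z-m|\le r, \tag{2}
$$

$$
\ell(y,z)\le \ell(y,m)+|\sigma^{-1}(z)-\sigma^{-1}(y)|\qquad\text{always}. \tag{3}
$$

**Interpretation.** We will take $y=P$ and $z=Q$. The last term of (3) then equals $|\zeta-\zeta_p|$ for every individual, however extreme $g(X)$ is. This is why we need no condition on $g$.

### 3.2 Main result: The closed form with explicit error terms

**Assumption 3.2 (Symmetry, from [3]).** Each $\hat f$ on the PF has an associated tilt $\zeta\ge0$ such that:

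- **(a)** The excess loss $\mathcal L(q^\zeta,\hat f)-\mathcal L(q^\zeta,f_\zeta)$ equals a constant $c_1(\mathcal F,D)$.
- **(b)** The mean error $\mathbb E[\hat f(X,a)-f_\zeta(X,a)]$ is the same for $a=0$ and $a=1$.
- **(c)** The excess loss of $\hat f$ over $f_\zeta$ is the same under $p$ as under $q^\zeta$.

Conditions (a) and (b) are written out in Assumption 4.2 of [3]. Condition (c) is their condition $\mathbb E_pS=\mathbb E_qS$. They declare it an implicit part of that assumption in their Section 4.1, and they use it in the first step of their proof.

**Theorem 3.3.** *Suppose Assumption 3.2 holds. Set*

$$
c=\pi,\qquad c'=1-\mu,\qquad c''=m_0,\qquad 
B_0=c_1(\mathcal F,D)+(1-\pi)\,\mathbb E\,\ell(Q_0,Q_0),
$$

*and fix $u\ge\zeta_p$ with $\Pr(g(X)\le u)\ge3/4$. Let $\hat f$ lie on the PF with tilt $\zeta$, and put $\delta=|\zeta-\zeta_p|$. Then (1) holds with each of the following choices:*

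$$
\begin{aligned}
&\textbf{(i)}&& B=B_0, &&\varepsilon=\frac{8\pi\delta}{m^3(1-m)^3}\;\mathbb E|Q-m|^3;\\[4pt]
&\textbf{(ii)}&& B=B_0+\pi\big(u+\log(4/\mu)\big),\qquad &&\varepsilon=\frac{4\pi\delta}{m^3}\;M .
\end{aligned}
$$

**Interpretation.** The constants $B_0,c,c',c''$ equal those computed at the end of Appendix D of [3]. Part (i) keeps all four and supplies a valid third-order remainder. Part (ii) is the printed theorem, including its signed moment, because $u$ and $\mu$ depend only on $p$.

On any bounded range of tilts, both error coefficients are bounded. In particular, for the tilts $\zeta\le\zeta_p$ that reduce the gap, we have $\delta\le\zeta_p$ and $\mu\le m\le c''$. There the coefficients are bounded in terms of $p$ alone.

**Key proof intuition.** The proof in [3] separates $P$ from $\log Q$ using Chebyshev's association inequality. It then expands the expected logarithms about $m$ and replaces the resulting variance by $m(1-m)$. We instead replace $Q$ by $m$ *before* taking expectations. What remains is affine in $P$, so its expectation is immediate, and no covariance or variance arises.

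## 4 Applying the Bound Without an Error Term

The fitting procedure of [3] omits $\varepsilon$ and treats the intercept as a free parameter. The same pointwise estimate shows that a suitable intercept exists in two broad cases. Call a classifier on the PF *undominated* if no other is at least as good in both loss and gap, and strictly better in one.

**Corollary 4.1.** *Under Assumption 3.2, inequality (1) holds with $\varepsilon=0$, the same $c,c',c''$, and some $B$ depending only on $\mathcal F,D,p$:*

1. *on the whole PF, if $\mathbb E\max\{g(X),0\}<\infty$;*
2. *for all undominated classifiers, for any measurable $g$, even without condition (c).*

The proof is in Appendix C. The second case uses a crude intercept, which shows that (1) says little when $B$ is left unspecified. This is our reason for tracking the constants in Theorem 3.3.

## 5 Examples

In this section, we test whether Theorem 3.3 could be stated more strongly. Both examples use $0<\pi<1$ and the class $\mathcal F=\{f_\zeta:\zeta\ge0\}$ with population-level training. Assumption 3.2 holds with $c_1=0$. Distinct tilts have distinct gaps, so every $f_\zeta$ lies on the PF.

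### 5.1 Example #1: The original intercept is incompatible with the signed moment

Let $g(X)$ be uniform on $\{0,10\}$, with $\zeta_p=10$ and $\zeta=5$. Each $Q_t$ takes two equally likely values, so $M=0$. Also $m=1/2$, so the constants of Theorem 3.3 give $\Phi=\pi(\log2+1/2)<1.2\pi$.

When $g(X)=10$, we have $\ell(P,Q)=\ell(1/2,\sigma(5))>5/2$. Hence

$$
\mathcal L(p,f_5)-B_0=\pi\,\mathbb E\,\ell(P,Q)>1.25\pi>\Phi .
$$

Thus (1) fails for these constants with $B=B_0$ and $\varepsilon$ any multiple of $M$. The gap in the original argument is in Lemma B.3 of [3]. The intermediate point in the Taylor remainder is random, but it is moved outside an expectation.

### 5.2 Example #2: The error coefficient cannot always be uniform

Let $\Pr(g(X)>t)=t^{-1/2}$ for $t\ge1$, and let $\zeta\to\infty$. With probability $1/2$ we have $1\le g(X)\le4$, and then $\ell(P,Q)\ge\sigma(1-\zeta_p)(\zeta-4)$. The loss therefore grows at least linearly in $\zeta$.

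On the other hand, $m_\zeta\ge\frac12\Pr(g(X)>\zeta)=\frac12\zeta^{-1/2}$, and $\Delta=m_0-m_\zeta\to m_0$. For $\Phi$ to be defined along the PF we need $c''\ge m_0$. Then $c''-\Delta\ge m_\zeta$ and $1-c''+\Delta\ge\Delta$, so $\Phi=\mathcal O(\sqrt\zeta)$ for every admissible $c,c',c''$.

Since $M\le1$, no choice of constants makes (1) hold on this PF with an error coefficient independent of $\zeta$.

## 6 Background and Related Work

**Less discriminatory algorithms.** Black et al. [2] argue for a legal duty to search for LDAs, and Laufer et al. [7] study how to define and find them.

**Performance-fairness frontiers.** The closest work is [3], which contains the only earlier proof of (1) that we know of. The model, the assumption, and the closed form are theirs. So is the reduction to a tilted Bayes classifier, which Step 1 of our proof repeats in shortened form. Recent work characterizes frontiers of binary decision systems [9] and estimates the Bayes optimal fairness-accuracy trade-off [8]. These are different questions from the cross-entropy bound studied here.

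**Pointwise bounds and moments.** Gao et al. [4] control Jensen gaps by bounding a function separately near and far from the mean and then integrating to obtain absolute moments. Our argument follows this pattern. Their upper bound for the logarithm assumes that its argument stays away from zero, a restriction we avoid through (3). The two facts behind (3) are standard: logistic loss is Lipschitz in the log-odds (see, e.g., [1]), and log loss is a proper scoring rule [5]. Bounding a probability by integrating a nonnegative polynomial, as in our Step 3, is the classical Chebyshev–Markov method [6].

## 7 Conclusion, Limitations, and Future Work

The scaling law of [3] follows from one derivative, the inequality $\log t\le t-1$, and Markov's inequality. Two limitations remain:

1. We inherit Assumption 3.2 and give no evidence that trained models satisfy it.
2. Our error coefficients are not optimized and can be large. Step 2 of the proof gives the smaller error $\pi\delta\Pr(|Q-m|>r)$, which may be a better quantity to estimate in an audit.

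## References

[1] P. Alquier, V. Cottet, and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. arXiv:1702.01402, 2017.

[2] E. Black, J. L. Koepke, P. T. Kim, S. Barocas, and M. Hsu. Less discriminatory algorithms. *Georgetown Law Journal*, 2024.

[3] S. H. Cen, S. Goyal, Z. Javed, A. Karthik, P. Liang, and D. E. Ho. Audits under resource, data, and access constraints: Scaling laws for less discriminatory alternatives. *NeurIPS*, 2025. Numbering follows arXiv:2509.05627.

[4] X. Gao, M. Sitharam, and A. E. Roitberg. Bounds on the Jensen gap, and implications for mean-concentrated distributions. arXiv:1712.05267, 2017.

[5] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

[6] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

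[7] B. Laufer, M. Raghavan, and S. Barocas. What constitutes a less discriminatory algorithm? arXiv:2412.18138.

[8] M. Sharma, O. Koç, A. Deshpande, T. Ishida, G. Niu, R. R. Shah, and M. Sugiyama. Practical estimation of the Bayes optimal fairness-accuracy tradeoff with soft labels. arXiv:2611.06027, 2026.

[9] M. Wilms and C. Heitz. Fairness vs performance: Characterizing the Pareto frontier of algorithmic decision systems. arXiv:2605.10604, 2026.

## Appendix A: Proof of Lemma 3.1

*Proof.* If $|z-m|\le r$, then $z\ge m-2r=m^2$, so

$$
\log\frac mz\le\frac{m-z}{z}\le\frac r{m^2}.
$$

Replacing $(z,m)$ by $(1-z,1-m)$ gives $\log\frac{1-m}{1-z}\le\frac r{(1-m)^2}$. Adding these with weights $y$ and $1-y$ proves (2).

The function $t\mapsto\ell(y,\sigma(t))=\log(1+e^t)-yt$ has derivative $\sigma(t)-y$. It is therefore 1-Lipschitz and is minimized where $\sigma(t)=y$. The first fact gives $\ell(y,z)\le\ell(y,y)+|\sigma^{-1}(z)-\sigma^{-1}(y)|$, and the second gives $\ell(y,y)\le\ell(y,m)$. This proves (3). ∎

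## Appendix B: Proof of Theorem 3.3

*Proof.* Step 1 rewrites the claim. Steps 2 and 3 then prove the two parts independently.

**Step 1: Rewriting both sides.** By (3), $\ell(P,Q)\le\ell(P,m)+\delta$, so $\mathcal L(p,f_\zeta)$ is finite. Conditions (a) and (c), followed by conditioning on $X$ and $A$, give

$$
\mathcal L(p,\hat f)=c_1+\mathcal L(p,f_\zeta)=B_0+\pi\,\mathbb E\,\ell(P,Q). \tag{4}
$$

Condition (b) and $\zeta\ge0$ give $\Delta(\hat f)=\Delta(f_\zeta)=c''-m$. Substituting this into the definition of $\Phi$,

$$
\Phi(\Delta(\hat f))=\pi\,[\ell(\mu,m)+T(\mu)]. \tag{5}
$$

**Step 2: Averaging, for part (i).** Apply (2) where $|Q-m|\le r$ and (3) elsewhere. Since $T(P)\ge0$,

$$
\ell(P,Q)\le\ell(P,m)+T(P)+\delta\,\mathbf 1\{|Q-m|>r\}.
$$

The first two terms on the right are affine in $P$. Taking expectations and using (4) and (5),

$$
\mathcal L(p,\hat f)\le B_0+\Phi(\Delta(\hat f))+\pi\delta\Pr(|Q-m|>r).
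$$

By Markov's inequality, the probability is at most $r^{-3}\,\mathbb E|Q-m|^3$. This proves (i).

**Step 3: The signed moment, for part (ii).** Now apply (3) to every individual. By (4) and (5),

$$
\mathcal L(p,\hat f)\le B_0+\Phi(\Delta(\hat f))+\pi\,[\delta-T(\mu)]. \tag{6}
$$

We have $T(\mu)\ge\frac{\mu(1-m)}{2m}\ge\frac{\mu}{2m}-1\ge\log\frac{\mu}{2m}$. If $\delta\le u+\log(2/m)$, the bracket in (6) is therefore at most $u+\log(4/\mu)$. Then (ii) follows because $M\ge0$.

Otherwise $\delta>u\ge\zeta_p$, which forces $\zeta\ge\delta>u+\log(2/m)$. On the event $g(X)\le u$, we then have $Q\le e^{u-\zeta}\le m/2$. Thus $Z:=Q/m$ is positive, has mean $1$, and is at most $1/2$ with probability at least $3/4$. The polynomial

$$
(Z-1)^3-3(Z-1)+2=(Z+1)(Z-2)^2=4-3Z^2+Z^3
$$

is nonnegative, and it is at least $3$ when $Z\le1/2$. Taking expectations gives $\mathbb E(Z-1)^3+2\ge9/4$, so $M\ge m^3/4$. The bracket in (6) is then at most $\delta\le4\delta M/m^3$. Since $u+\log(4/\mu)\ge0$, (ii) follows in this case too. ∎

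## Appendix C: Proof of Corollary 4.1

*Proof.* **Case 1.** Integrability gives $m_\zeta\le\Pr(g(X)>\zeta/2)+e^{-\zeta/2}=o(1/\zeta)$ as $\zeta\to\infty$. The bracket in (6) is at most $|\zeta-\zeta_p|+1-\mu/(2m_\zeta)$. This is bounded above on $\zeta\ge0$ by a constant depending only on $p$, which we absorb into $B$.

**Case 2.** The functions $\log\sigma$ and $\log(1-\sigma)$ are 1-Lipschitz, so $p\le e^\delta q^\zeta$ as measures. Also $\mathcal L(q^\zeta,f_\zeta)\le\log 2$, since it is an average of binary entropies. Condition (a) therefore gives

$$
\mathcal L(p,\hat f)\le e^\delta(c_1+\log2).
$$

Fix an undominated classifier $\hat f_0$ with tilt $\zeta_0$, and set $B=e^{\max\{\zeta_0,\zeta_p\}}(c_1+\log2)$. Every classifier on the PF with tilt at most $\zeta_0$ has loss at most $B$. By condition (b), one with a larger tilt has a strictly larger gap than $\hat f_0$. If it is undominated, its loss is therefore smaller than that of $\hat f_0$. Since $\Phi\ge0$ by (5), the claim follows. ∎
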